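# A Short Proof for a Repaired Cost Ratio Aware Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a representative subset within a budget $b$ amounts to maximizing a non-negative monotone submodular function under a knapsack constraint. Let $r$ be the ratio of the largest cost to the smallest. The main theorem of Cheng and Tang (WWW 2026) states that their Cost Ratio Aware algorithm makes $O((n/\varepsilon)\log(n/\varepsilon))$ queries and has ratio $5/9-\varepsilon$ on three regions of the $(r,b)$-plane and $1/2-\varepsilon$ elsewhere. We show that the printed algorithm fails on one of these regions, so a repair is necessary. For a repaired algorithm, we prove the same ratios on the same regions with the same query bound. The proof is self-contained and derives both ratios from one inequality about a scan of a sorted list. As a separate consequence, we obtain a deterministic $0.501$-approximation with $O(n\log^2 n)$ queries, which refutes the hardness claim of the same paper.

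**Keywords:** submodular maximization; knapsack constraint; cost ratio; approximation ratio

## 1 Introduction

Data summarization and related selection tasks are often modeled as monotone submodular maximization under a knapsack constraint (SMK). An instance has a ground set $V$ of size $n$, a non-negative monotone submodular function $f$, positive additive costs $c$ and a budget $b$. One seeks a set $S$ with $c(S)\le b$ and $f(S)$ as large as possible. Efficiency is measured by the number of evaluations of $f$, called queries.

Sviridenko [11] attains the ratio $1-e^{-1}$ with $O(n^5)$ queries. Feldman et al. [5] reduce this to $O(n^4)$, and Jiang et al. [7] to $O(n^2)$. Ene and Nguyen [4] come within $\varepsilon$ of this ratio in near-linear time, using the multilinear extension and an exponential dependence on $1/\varepsilon$. Among fast combinatorial methods, Sieve+Max of Yaroslavtsev et al. [12] and FTG+PP of Li et al. [9] attain $1/2-\varepsilon$.

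Cheng and Tang [3] introduce the cost ratio $r:=\max_e c(e)/\min_e c(e)$. Their main result, Theorem 2.7 of [3], raises $1/2-\varepsilon$ to $5/9-\varepsilon$ on three regions $A,B,C$ of the $(r,b)$-plane. Their proof analyzes a family of exact greedy algorithms and transfers the bound to thresholded versions. Outside the regions it invokes the analysis of FTG+PP. This suggests a question: *can one short argument give the whole theorem?*

**Contributions.** We first show that Theorem 2.7 of [3] is false as printed, because on region $B$ the thresholds stop too early (Proposition 2.1).

We repair the algorithm by placing the thresholds on marginal gains and using costs only to order them. The resulting procedure reads one sorted list. A single inequality about this list (Lemma 2.2) gives both ratios, for all cost ratios and with the stated query bound (Theorem 2.3). No outside result is used. Most ingredients are known, and Section 3 credits them and lists the steps that are no longer needed.

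Finally, the same inequality leads to a disproof of the hardness claim in [3] (Theorem 2.4). The main proof does not depend on this part.

## 2 Theoretical Results

Write $f(e\mid S):=f(S\cup\{e\})-f(S)$. Monotonicity says that these gains are non-negative, and submodularity says that they do not increase as $S$ grows. We say that $e$ *fits* $S$ if $c(S)+c(e)\le b$. Let $OPT$ be an optimal solution.

Scale the costs and budget so that $\min_e c(e)=1$ and $\max_e c(e)=r$. With $k:=\lfloor b/r\rfloor$, the regions of [3] are

$$A:\ r\le b/\lfloor b\rfloor,\qquad B:\ r/b\le 1-\ln(9/4),\qquad C:\ 2\le k\le5\ \text{ and }\ \lfloor b\rfloor\le k+1 .$$

We assume $r\le b$. An instance with $r>b$ lies outside all three regions, so nothing is lost by first deleting its elements of cost above $b$.

### 2.1 Counterexample to the Printed Statement

The subroutine TGPD$(\theta,\varepsilon)$ of [3] sets $\tau_0:=\max_e f(\{e\})/c(e)^\theta$. For each threshold $\tau=(1-\varepsilon)^j\tau_0\ge\varepsilon\tau_0/n$ in turn, it passes through $V$ and adds each element that fits and has $f(e\mid S)/c(e)^\theta\ge\tau$. The Cost Ratio Aware algorithm (CRA) calls TGPD$(0,\varepsilon)$ on $A\cup C$, TGPD$(1,\varepsilon)$ on the rest of $B$, and FTG+PP elsewhere.

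**Proposition 2.1.** *For every $\varepsilon\in(0,1)$, $n\ge2$ and $K\ge1$, there is an instance with $(r,b)\in B$ on which CRA, as printed in [3], returns value $f(OPT)/(K+1)$.*

*Proof.* Let $r=2nK/\varepsilon$ and $b=6r$, so that $(r,b)\in B\setminus(A\cup C)$. One element $x$ costs $1$, and the others cost $r$. Let $f$ be additive, with value $1$ on $x$, value $K$ on another element $y$, and value $0$ on the rest. Then $\tau_0=1$, so every threshold is at least $\varepsilon/n$. The density of $y$ is $\varepsilon/(2n)$. Hence CRA returns $\{x\}$, although $\{x,y\}$ is feasible. □

### 2.2 Sorted Scan

Algorithm 1 pairs every element with every price in a geometric grid, and sorts the pairs once.

---

**Algorithm 1** Sorted Scan (SCAN)

**Input:** $\theta\in\{0,1\}$, $\delta\in(0,1/2)$

1. $m\leftarrow\max_e f(\{e\})$; $\ P\leftarrow\{(1-\delta)^jm:\ j=0,1,\dots,\ (1-\delta)^j\ge\delta/n\}$; $\ S\leftarrow\emptyset$
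2. **for** each $(e,p)\in V\times P$, in non-increasing order of $p/c(e)^\theta$, **do**
3. &emsp; **if** $e\notin S$, $e$ fits $S$ and $f(e\mid S)\ge p$ **then** $S\leftarrow S\cup\{e\}$
4. **for** each $e\in V$, let $T_e$ be $\{e\}$ together with the last value of $S$ that $e$ fits
5. **return** the most valuable set among $S$ and the sets $T_e$

---

All candidates in line 5 are feasible. Since $|P|\le1+\delta^{-1}\ln(n/\delta)$, SCAN makes $O((n/\delta)\log(n/\delta))$ queries.

Put $w(e):=c(e)^\theta$, extended additively to sets. Let $x_1,\dots,x_\ell$ be the accepted elements in order, and let $S_i:=\{x_1,\dots,x_i\}$. Let $\rho_i$ be the ratio $p/w(x_i)$ of the pair that accepted $x_i$, and put $\rho_{\ell+1}:=0$. By construction,

$$\rho_1\ge\dots\ge\rho_\ell\ge0\qquad\text{and}\qquad f(S_i)-f(S_{i-1})\ge\rho_i\,w(x_i).\tag{1}$$

By monotonicity we may take $OPT\neq\emptyset$. Let $o$ be its costliest element, and let $t\le\ell+1$ be the largest index such that $o$ fits $S_{t-1}$. Thus $T_o=S_{t-1}\cup\{o\}$. Put $u:=(1-2\delta)f(OPT)$.

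**Lemma 2.2.** *For all $1\le i\le t$ and $R\subseteq OPT$,*

$$u\le f(S_{i-1}\cup R)+\rho_i\,w(OPT\setminus R).$$

*Proof.* Write $S:=S_{i-1}$. We claim that every $e\in OPT\setminus S$ satisfies

$$(1-\delta)f(e\mid S)\le\rho_i\,w(e)+\delta m/n.\tag{2}$$

We may assume that the left side exceeds $\delta m/n$. Since $f(e\mid S)\le m$, some price $p\in P$ then lies between $(1-\delta)f(e\mid S)$ and $f(e\mid S)$. The element $e$ fits every subset of $S$, because $c(e)\le c(o)$, and its gain on every such subset is at least $p$. Since $e\notin S$, the pair $(e,p)$ cannot have been read by the time $S$ was formed, nor at any later step that left $S$ unchanged. Hence $i\le\ell$, and $(e,p)$ is the pair that accepted $x_i$ or a later one. This gives $p\le\rho_iw(e)$ and proves (2).

Now sum (2) over $OPT\setminus(S\cup R)$. Monotonicity and submodularity give

$$(1-\delta)\bigl(f(OPT)-f(S\cup R)\bigr)\le\rho_i\,w(OPT\setminus R)+\delta m .$$

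The lemma follows because $m\le f(OPT)$ and $f\ge0$. □

### 2.3 Cost Ratio Aware Algorithm

---

**Algorithm 2** Repaired Cost Ratio Aware (RCRA)

**Input:** $\varepsilon\in(0,1)$

1. **if** $(r,b)\in A\cup C$ **then return** SCAN$(0,\varepsilon/2)$
2. **else return** SCAN$(1,\varepsilon/2)$

---

**Theorem 2.3.** *For every SMK instance and every $\varepsilon\in(0,1)$, RCRA makes $O((n/\varepsilon)\log(n/\varepsilon))$ queries and returns a feasible set of value at least*

1. *$(5/9-\varepsilon)f(OPT)$ if $(r,b)\in A\cup B\cup C$;*
2. *$(1/2-\varepsilon)f(OPT)$ otherwise.*

*Proof.* Feasibility and the query bound were noted above. Here $u=(1-\varepsilon)f(OPT)$, so it suffices to reach $5u/9$ in part 1 and $u/2$ in part 2. If $t=\ell+1$, Lemma 2.2 with $i=t$ and $R=\emptyset$ gives $f(S_\ell)\ge u$. We therefore assume $t\le\ell$, which means

$$c(S_t)>b-c(o)\ge b-r.\tag{3}$$

*Part 2.* Here $w=c$. By (1), (3) and Lemma 2.2 with $R=\{o\}$,

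$$f(S_t)\ \ge\ \rho_t\,c(S_t)\ \ge\ \rho_t\,c(OPT\setminus\{o\})\ \ge\ u-f(T_o).$$

So $S_\ell\supseteq S_t$ or $T_o$ has value at least $u/2$.

*Part 1.* Every feasible set has weight at most $W$, where $W:=\lfloor b\rfloor$ if $\theta=0$ and $W:=b$ if $\theta=1$. Lemma 2.2 with $R=\emptyset$ gives $\rho_i\ge(u-f(S_{i-1}))/W$ for $i\le t$. By (1), step $i$ turns the gap $u-f(S_{i-1})$ into at most $1-w(x_i)/W$ times itself. These factors are non-negative, so

$$u-f(S_t)\le\Pi\,u,\qquad\text{where }\ \Pi:=\prod_{i=1}^t\Bigl(1-\frac{w(x_i)}W\Bigr).$$

It remains to check that $\Pi\le4/9$.

If $\theta=1$, then $(r,b)\in B$, and (3) gives $\Pi\le e^{-c(S_t)/b}\le e^{r/b-1}\le4/9$.

If $\theta=0$, then (3) gives $tr>b-r$. Hence $t\ge k$ and $\Pi\le(1-1/W)^k$.

- On $A$ we have $W\le k$, so $\Pi\le e^{-1}<4/9$.
- On $C$ we have $W\le k+1$ and $k\ge2$, so $\Pi\le(1+1/k)^{-k}\le4/9$. The last step uses the binomial bound $(1+1/k)^k\ge2+\frac{k-1}{2k}\ge\frac94$. □

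For $\theta=0$, lines 1–3 of SCAN are exactly TGPD$(0,\delta)$, and part 1 bounds the value of their output $S_\ell$. On $A\cup C$ the proof therefore covers the printed algorithm itself, run with accuracy $\varepsilon/2$.

The proof of part 2 uses nothing about $(r,b)$. Thus SCAN$(1,\delta)$ has ratio $1/2-\delta$ on every instance, once elements costing more than the budget are deleted.

### 2.4 Hardness Claim

Theorem 2.1 of [3] asserts that, when $k=1$, no deterministic combinatorial algorithm with $o(n^2)$ queries has ratio above $1/2$. Its proof uses a function equal to $2$ on supersets of a pair $\{w^\star,\ell^\star\}$ and to $1$ on all other non-empty sets. This function is not submodular: for any third element $x$, we have $f(w^\star\mid\{x\})=0<1=f(w^\star\mid\{x,\ell^\star\})$. The assertion itself also fails.

**Theorem 2.4.** *SMK has a deterministic $0.501$-approximation algorithm that makes $O(n\log^2n)$ queries and uses no continuous extension.*

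*Proof.* Fix $\delta=0.001$. Let $G(\beta)$ be the output of SCAN$(1,\delta)$ with budget $\beta$, or $\emptyset$ if no element is affordable. This is a $0.499$-approximation for that budget. The algorithm returns the best of the following candidates, skipping any step that cannot be carried out.

- **(a)** The set $G(b)$. Let $g$ be its value.
- **(b)** Call $\beta$ *good* if $f(G(\beta))\ge0.49g$. Sort the budgets $b-c(e)$, $e\in V$, in increasing order. If the last is good, use binary search to find a good entry $\beta$ that is first or directly follows an entry that is not good. Put $X:=G(\beta)$, and take all feasible sets $X\cup\{e\}$.
- **(c)** Let $a$ be a cheapest element with $f(\{a\})\ge0.79g$. Run SCAN$(1,\delta)$ on $V\setminus\{a\}$ with function $f(\cdot\cup\{a\})-f(\{a\})$ and budget $b-c(a)$, and add $a$ to its output.

This takes $O(\log n)$ scans and $O(n)$ further queries. Scale $f(OPT)=1$ (the case $f(OPT)=0$ is trivial), and suppose that every candidate has value below $0.501$. Then $0.499\le g<0.501$. In the run of (a) we have $u=0.998$, so $t\le\ell$ and (3) holds. Put $d:=b-c(o)$.

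We first show that $f(\{o\})\ge0.4$. Suppose not. For $i\le t$, Lemma 2.2 gives $\rho_id\ge u-f(S_{i-1}\cup\{o\})$. The right side is at least $u-f(T_o)\ge0.497$, and it is at least $0.548$ when $f(S_{i-1})\le0.05$. The steps with $f(S_{i-1})>0.05$ gain at most $0.451$ in total, and all steps together gain at most $0.501$. So (3) and (1) give the contradiction

$$1<\frac{c(S_t)}d\le\sum_{i=1}^t\frac{f(S_i)-f(S_{i-1})}{\rho_id}\le\frac{0.05}{0.548}+\frac{0.451}{0.497}<1 .$$

Since $f(\{o\})\ge0.4>0.79g$, the element $a$ exists, with $c(a)\le c(o)$ and $f(\{a\})\ge0.394$.

Next, $f(OPT\setminus\{o\})\ge1-f(T_o)\ge0.499$. Every budget of at least $d$ is therefore good, as $0.499^2>0.49g$. Since $d$ is in the sorted list, step (b) finds $X$ with $c(X)\le d$ and $f(X)\ge0.244$. Both $X\cup\{a\}$ and $X\cup\{o\}$ are then candidates. Two applications of submodularity and monotonicity give

$$f(\{a,o\})\le f(X\cup\{a\})+f(X\cup\{o\})-f(X)\le0.758,$$

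$$f\bigl((OPT\setminus\{o\})\cup\{a\}\bigr)-f(\{a\})\ge1-f(\{a,o\})\ge0.242 .$$

The set $OPT\setminus\{o,a\}$ costs at most $b-c(a)$. Hence candidate (c) has value at least $0.394+0.499\cdot0.242>0.501$, a contradiction. □

## 3 Comparison with Earlier Proofs

The proof of Theorem 2.3 consists of Lemma 2.2 and its two uses, with $R=\emptyset$ and $R=\{o\}$. The table lists what it removes from earlier arguments. We compare with the published text of [3], and have not examined the supplementary proofs it links to. Statement numbers for [5, 9] refer to the arXiv versions.

| Earlier step | Why it is not needed |
|---|---|
| Four envelope bounds for $\theta\in[0,1]$, and optimization over $\theta$ [3, Theorem 2.2, Lemma 2.3] | The product $\Pi$ is bounded directly. |
| Transfer from exact to thresholded greedy [3, Lemma 2.6], which fails for $\theta=1$ | All rounding loss is absorbed once, into $u$. |
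| A separate algorithm and analysis for the ratio $1/2-\varepsilon$ [3, 9] | The same scan and lemma give it. |
| A preliminary constant-factor estimate of $f(OPT)$ [9, 12] | The best singleton determines the prices. |
| Separate treatment of the first pass [9, 12] and of an optimal element costing nearly $b$ [9, Lemma 3.12] | No gain exceeds the top price, so (2) holds from the start, whatever the costs. |
| Cost snapshots [9], or interpolated performance functions and differential inequalities [12] | One chain of inequalities at the index $t$ suffices. |

The shortest earlier proof of the ratio $1/2$ that we know is that of Feldman et al. [5, Theorem 7]. It treats the exact greedy algorithm with quadratically many queries, so it does not cover the query bound. Our simplicity has a price: FTG+PP and Sieve+Max make fewer queries than SCAN. Theorem 2.7 of [3] claims only the bound proved here, and FTG+PP can be kept outside $A\cup B\cup C$ if its better bound is wanted.

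The ingredients have the following sources.

- Geometric thresholds are due to Badanidiyuru and Vondrák [2], and rounding gains into classes also appears in Henzinger et al. [6]. The sorted list is a static form of lazy greedy with a limit on updates per element, as used by Ene and Nguyen [4] and Amanatidis et al. [1].
- The gap recursion in part 1 is classical [8, 10, 11].
- Line 4 of SCAN, and the comparison at the last set that $o$ fits, come from Yaroslavtsev et al. [12].
- Lemma 2.2 is a rounded counterpart of [5, Lemma 4].
- In Theorem 2.4, the bound on $f(\{o\})$ is a crude form of [5, Lemma 10]. Replacing $o$ by a cheapest element of similar value follows [2, 4].

What we add to the main proof is the observation that a presorted list of element–price pairs satisfies this one inequality at every step, with no boundary cases depending on the costs.

## 4 Conclusion

The Cost Ratio Aware algorithm of [3] needs a repair on region $B$. After the repair, its guarantees of $5/9-\varepsilon$ on $A\cup B\cup C$ and $1/2-\varepsilon$ elsewhere, with $O((n/\varepsilon)\log(n/\varepsilon))$ queries, follow from one lemma. The same lemma helps to show that deterministic combinatorial algorithms can exceed $1/2$ with near-linear query complexity. We have not shown that a comparably simple algorithm reaches $5/9-\varepsilon$ for every $(r,b)$.

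## References

[1] Georgios Amanatidis, Federico Fusco, Philip Lazos, Stefano Leonardi, and Rebecca Reiffenhäuser. 2020. Fast Adaptive Non-Monotone Submodular Maximization Subject to a Knapsack Constraint. arXiv:2007.05014.

[2] Ashwinkumar Badanidiyuru and Jan Vondrák. 2014. Fast algorithms for maximizing submodular functions. In *SODA 2014*. 1497–1514.

[3] Tong Cheng and Xueyan Tang. 2026. Cost Ratio Aware Algorithm for Representative Subset Selection. In *WWW 2026*. doi:10.1145/3774904.3792869.

[4] Alina Ene and Huy L. Nguyen. 2019. A Nearly-Linear Time Algorithm for Submodular Maximization with a Knapsack Constraint. In *ICALP 2019*. 53:1–53:12.

[5] Moran Feldman, Zeev Nutov, and Elad Shoham. 2022. Practical Budgeted Submodular Maximization. *Algorithmica* 85, 5, 1332–1371. arXiv:2007.04937.

[6] Monika Henzinger, Paul Liu, Jan Vondrák, and Da Wei Zheng. 2023. Faster Submodular Maximization for Several Classes of Matroids. arXiv:2305.00122.

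[7] Zheyu Jiang, Siyuan Chen, Hongxiang Zhang, Wenguo Yang, and Shengminjie Chen. 2026. Faster Greedy Algorithms and a Query Lower Bound for Knapsack-Constrained Monotone Submodular Maximization. arXiv:2612.21633.

[8] Samir Khuller, Anna Moss, and Joseph Naor. 1999. The budgeted maximum coverage problem. *Information Processing Letters* 70, 1, 39–45.

[9] Wenxin Li, Moran Feldman, Ehsan Kazemi, and Amin Karbasi. 2022. Submodular Maximization in Clean Linear Time. In *NeurIPS 2022*. arXiv:2006.09327.

[10] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14, 265–294.

[11] Maxim Sviridenko. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32, 1, 41–43.

[12] Grigory Yaroslavtsev, Samson Zhou, and Dmitrii Avdiukhin. 2020. "Bring Your Own Greedy"+Max: Near-Optimal 1/2-Approximations for Submodular Knapsack. In *AISTATS 2020*. 3263–3274. arXiv:1910.05646.
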